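# PROVERS AND REFUTERS: STRATEGIC EXPERIMENTATION WITH TWO KINDS OF NEWS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a continuous-time exponential bandit game in which a risky project can be tried by two methods with the same expected payoff. One can conclusively prove that the project is good, and the other can conclusively refute this. Fix a positive belief below the myopic cut-off. If all players are confined to one method, every Markov perfect equilibrium stays bounded away from the full-information payoff, however large the team. Teams of provers and refuters have Markov perfect equilibria that approach this payoff if and only if both groups grow without bound. For such teams we determine the smallest average equilibrium loss asymptotically, including its constant. In a large team of given size, it is minimized when the two groups have equal total capacity, although a cooperative would use refuters alone. Identical players with access to both methods can also approach the full-information payoff, but only in asymmetric equilibria.

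**Keywords:** Strategic Experimentation, Exponential Bandit, Free-Riding, Team Composition.

## 1 Introduction

This article studies an experimentation game in which players agree about what a risky project is worth but differ in how they find out. A *prover* may obtain a breakthrough, which shows that the project is good. A *refuter* may suffer a breakdown, which shows that it is bad. Both earn the same expected payoff from the project, both have the same safe alternative, and all actions and outcomes are public.

Think of health authorities trying a new drug. Some treat patients in whom an effective drug would produce an unmistakable cure. Others treat patients in whom an ineffective drug would permit an unmistakable relapse. An uneventful month is discouraging in the first kind of trial and reassuring in the second.

A central lesson of Bolton and Harris (1999) and Keller, Rady and Cripps (2005) is that numbers do not cure free-riding. Where experimentation is costly, Markovian best responses put a ceiling on its total intensity, and the ceiling is independent of the number of players. Keller, Rady and Cripps end by asking what differences in the ability to generate information would change, and which partners an agent would pick. We show that a difference in the *kind* of information removes the ceiling.

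We first prove that below the myopic cut-off, the belief drifts at a bounded speed in every Markov perfect equilibrium. If everyone uses the same method, this also bounds the rate of learning. With two methods it bounds only the *difference* between the breakthrough and breakdown rates, so a team might still learn quickly by keeping the two in balance.

Our main result is that in large teams of provers and refuters, this is asymptotically the only constraint on average payoffs. Let there be $P$ provers with arrival rate $\alpha$ and $M$ refuters with arrival rate $\beta$, and normalize the common discount rate to 1. Let $z\in(0,1)$ be the odds of a good project relative to the myopic cut-off odds. As $P$ and $M$ grow, the smallest average equilibrium loss relative to full information, suitably normalized, is asymptotic to

$$\frac{z}{\min\{\alpha P,\beta M\}}+\frac{1-z}{P+M}\left(\frac1\alpha+\frac1\beta\right).$$

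If either group stays bounded, every player's loss stays bounded away from zero.

The equilibria divide the relevant range of beliefs into finitely many short intervals. *Lulls*, in which little is done, alternate with *shifts*, in which many players experiment. During a shift the provers offset almost all of the drift caused by the refuters. The net drift is then a small difference between two large numbers, and each participant has a large effect on it. If a refuter stops, the belief falls back to the previous lull. If a prover stops, it moves more quickly to the next one. A player's own chance of finding anything is negligible, yet she controls the share of time for which everyone else works.

This answers the question about partners. Many weak partners of both kinds can be worth more than any number of strong partners of one kind. The best large team of a given size has $\alpha P\approx\beta M$, so the less able kind should be in the majority. A large cooperative, in contrast, has no use for provers. The division of labor can also arise among identical players who may choose either method. Their loss is bounded away from zero in every symmetric equilibrium, but is of order $1/N$ in suitable asymmetric equilibria of the $N$-player game.

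Rapid turn-taking, with value functions that oscillate as roles change, is the idea of Keller, Rady and Cripps (2005). In their game it can deliver nearly the efficient amount of experimentation, but at a bounded rate. Our refuters use the conclusive version of the technology in Keller and Rady (2015), and a lull is modeled on the indifference region of their symmetric equilibrium. Das, Klein and Schmid (2020) study two players with different breakthrough rates. Keller and Rady (2020) allow good and bad news within a common technology. They note that the linearity on which their analysis rests fails if technologies differ across players or there are several risky arms, the two cases treated here.

Opposing drifts appear in Klein and Rady (2011) and Klein (2013), where two players face risky arms of opposite quality and efficient Markov equilibria exist for some stakes. In our game the two methods have the same quality, so both are costly at the beliefs of interest. Che and Mierendorff (2019) study a single agent who divides attention between two such sources of news and may balance them to hold her belief still. Hörner, Klein and Rady (2022) overcome free-riding by giving up the Markov restriction, although with conclusive breakthroughs and an indivisible resource their players still stop at the single-agent cut-off. We keep continuous time and stationary strategies in the one-dimensional belief. The approximation of an averaged differential equation by fast switching is classical; see Aubin and Cellina (1984).

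Section 2 describes the model and Section 3 the cooperative benchmark. Section 4 defines equilibrium and derives the bounds. Sections 5 and 6 treat symmetric and asymmetric equilibria, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Provers and Refuters

Time is continuous and is measured so that the common discount rate equals 1. Each of $N$ players divides a unit flow of a resource between a safe arm, which pays $s$ per unit, and a risky project. The project is good ($\theta=1$) or bad ($\theta=0$) for everybody, and can be tried in two ways.

- A unit spent on *proving* yields a lump sum $g/\alpha$ at Poisson rate $\alpha\theta$.
- A unit spent on *refuting* yields a flow $g$, and a lump-sum loss $g/\beta$ at Poisson rate $\beta(1-\theta)$.

Either method has expected flow payoff $g\theta$. The parameters $0<s<g$ and $\alpha,\beta>0$ are fixed throughout. Arrivals are independent given $\theta$, and actions and outcomes are public. The first arrival reveals $\theta$, after which everyone uses the better arm.

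Player $n$ spends $a_n\ge0$ on proving and $b_n\ge0$ on refuting, with $k_n=a_n+b_n\le1$. A prover must choose $b_n=0$, a refuter must choose $a_n=0$, and a *generalist* is unrestricted. A team consists either of *specialists*, that is, $P$ provers and $M=N-P$ refuters, or of $N$ generalists, in which case we put $M=N$. Write

$$A=\alpha\sum_n a_n,\qquad B=\beta\sum_n b_n,\qquad D=B-A,\qquad \nu=\frac1\alpha+\frac1\beta .$$

The team's *balanced capacity* $\Lambda$ is the largest feasible value of $\min\{A,B\}$. Thus $\Lambda=\min\{\alpha P,\beta M\}$ for specialists and $\Lambda=N/\nu$ for generalists. In both cases $\nu\Lambda\le N$.

Let $p\in(0,1)$ be the common probability that the project is good, and define

$$z=\frac{(g-s)p}{s(1-p)},\qquad y=\ln z,\qquad c=1-z .$$

The opportunity cost $c$ is positive exactly when $p$ is below the myopic cut-off $p^m=s/g$, that is, when $y<0$. Until news arrives, Bayes' rule gives $\dot y=D$. A *path* is a measurable specification of the players' actions in the absence of news, together with the resulting trajectory $y_t$.

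The full-information payoff is $U(p)=pg+(1-p)s$. Before news arrives, player $n$ falls short of it by $(1-k_n)(g-s)$ per unit of time if the project is good, and by $k_ns$ if it is bad. Her payoff from a path is therefore $U(p)-(1-p)sL_n$, where

$$L_n=\int_0^\infty E_t\,(z_t+k_{n,t}c_t)\,dt,\qquad E_t=\exp\Big(-\int_0^t(1+B_u)\,du\Big). \tag{1}$$

We call $L_n$ her *loss*. The integrand is nonnegative, and $L_n\le 1+z_0$.

## 3 The Cooperative Problem

Put $\ell_j=1/(1+\beta j)$. Except at very low beliefs, a large cooperative gains nothing from having two methods.

**Proposition 3.1 (Cooperative benchmark).** *If $z\ge \ell_Ne^{\alpha/\beta}$, the average loss of any team of $N$ players on any path is at least $\ell_N$. It equals $\ell_N$ if all $N$ players refute at full intensity.*

Proof: The second claim is immediate from (1). For the first, let

$$\varphi(y)=\ell_N\min\{1,(\beta/\alpha)\max\{0,\ln(z/\ell_N)\}\}.$$

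Then $\varphi\le\min\{z,\ell_N\}$, and $\frac{d}{dt}\varphi(y_t)\ge-A\ell_N\beta/\alpha$. With $\bar k$ the average of the $k_n$,

$$(1+B)\varphi-\tfrac{d}{dt}\varphi\le\varphi+\beta N\ell_N\bar k=\varphi+(1-\ell_N)\bar k\le z+\bar kc .$$

Multiplying by $E_t$ and integrating shows that the average loss is at least $\varphi(y_0)=\ell_N$. *Q.E.D.*

## 4 The Strategic Problem

A Markov strategy is a Borel map from $y$ to the player's feasible actions. As the belief can move both ways, a deviation may push it against a point at which the opponents' actions jump. We handle this with Krasovskii solutions (see Hájek, 1979).

For a strategy profile $\sigma$, let $\Sigma(y)$ be the intersection over $\delta>0$ of the closed convex hulls of $\sigma((y-\delta,y+\delta))$. At a continuity point, $\Sigma(y)=\{\sigma(y)\}$. A path *follows* $\sigma$ if its action profile lies in $\Sigma(y_t)$ for almost every $t$. It is *available* to player $n$ if, for almost every $t$, her opponents' actions agree with those in some element of $\Sigma(y_t)$.

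The profile $\sigma$ is a *Markov perfect equilibrium* (MPE) if from every initial belief some path following $\sigma$, called an equilibrium path, minimizes each player's loss among the paths available to her. The MPE has *finite switching* if $\sigma$ is right-continuous, has left limits, and has finitely many discontinuities.

This definition lets a deviator use non-Markovian actions and pick her preferred solution at a discontinuity, so the equilibria that we construct pass a demanding test. The lower bounds do not exploit this freedom. They use only deviations that traverse the equilibrium path more slowly.

### Best responses

Given a candidate loss function $L_n(y)$, a slope $q$ and an action profile, let

$$H_n(y,q)=z+k_nc-(1+B)L_n(y)+Dq .$$

This is affine in the action profile. The coefficients on $a_n$ and $b_n$ are, respectively,

$$c-\alpha q\qquad\text{and}\qquad c-\beta(L_n-q). \tag{2}$$

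We say that $q$ *supports* player $n$ against given actions of her opponents if $H_n(y,q)\ge0$ for every action of her own.

**Lemma 4.1.** *Let $\sigma$ be right-continuous with left limits, and continuous outside a finite set $Y$. Let $L_n$ be bounded, locally Lipschitz, and $C^1$ outside $Y$. Suppose that:*

*(a) at $y\notin Y$, the slope $L_n'(y)$ supports $n$ against $\sigma(y)$, and $H_n(y,L_n'(y))=0$ at the profile $\sigma(y)$;*

*(b) at $y\in Y$, $H_n(y,0)\ge0$ for every profile with $D=0$ in which the opponents act as in some element of $\Sigma(y)$.*

*Then every path available to $n$ from $y$ has loss at least $L_n(y)$. Equality holds if the path follows $\sigma$ and $H_n(y_t,0)=0$ at almost all times spent in $Y$. Condition (b) holds at $y$ if a single slope supports $n$ against both $\sigma(y-)$ and $\sigma(y)$.*

Proof: The loss from the path, less $L_n(y_0)$, equals

$$\int_0^\infty E_t\Big[z+k_nc-(1+B)L_n(y_t)+\tfrac{d}{dt}L_n(y_t)\Big]dt .$$

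Outside $Y$ the bracket is $H_n(y_t,L_n'(y_t))$. At almost all times spent in $Y$, both $D$ and $\frac{d}{dt}L_n(y_t)$ vanish, so the bracket is $H_n(y_t,0)$. This proves the first two claims. The last holds because $H_n$ is affine in actions and does not depend on $q$ when $D=0$. *Q.E.D.*

### A speed limit

Fix an equilibrium path and let $V_t\ge0$ be player $n$'s continuation loss along it, so that $\dot V=(1+B)V-z-k_nc$. Suppose she reduces her action on a bounded set $I$ of dates. Mark the new quantities by tildes, and suppose that $\rho\tilde D=D$ for a bounded measurable $\rho\ge1$ that equals 1 off $I$.

If the actions of date $t$ are now taken at date $\int_0^t\rho$, the same beliefs are visited with the same actions by her opponents. The new path is therefore available to her. Put $\tilde E_t=\exp(-\int_0^t\rho(1+\tilde B))$. Integrating the derivative of $\tilde E_tV_t$ shows that her loss changes by

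$$\int_I\tilde E_t\Big\{\rho(z+\tilde k_nc)-(z+k_nc)-\big[\rho(1+\tilde B)-(1+B)\big]V_t\Big\}dt. \tag{3}$$

**Proposition 4.1 (Speed limit).** *On any equilibrium path of any MPE, at almost all dates with $c>0$,*

$$-\alpha/c\le D\le\beta/c .$$

Proof: Suppose that the upper bound fails on a set of positive measure. Then it fails on a bounded set $I$ of positive measure on which a fixed player has $b_n>0$. Let her set $b_n=0$ on $I$. Since $D-\beta b_n>\beta z/c$, the factor $\rho=D/(D-\beta b_n)$ is bounded. The square bracket in (3) equals $(\rho-1)(1+A)\ge0$. The expression in braces is therefore at most

$$(\rho-1)(z+a_nc)-b_nc=b_n\,\frac{\beta(z+k_nc)-cD}{D-\beta b_n}<0,$$

because $z+k_nc\le1$. The deviation is profitable, a contradiction.

For the lower bound, let a player with $a_n>0$ stop proving. Then $\rho=|D|/(|D|-\alpha a_n)$ and the square bracket equals $(\rho-1)(1+B)$. The same calculation applies with the two methods interchanged. *Q.E.D.*

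### Bounds on equilibrium payoffs

At a given belief, let $L^*$ be the infimum of the average loss over all MPE, and define

$$L^\dagger=\frac z\Lambda+\frac{\nu c}N .$$

**Proposition 4.2 (Lower bounds).** *Fix $p\in(0,p^m)$.*

*(i) There is $\gamma>0$, independent of the team, such that every player's loss in every MPE is at least $\gamma/(1+\Lambda)$.*

*(ii) Along any sequence of teams with $\Lambda\to\infty$, $\liminf L^*/L^\dagger\ge1$.*

Proof: Let $z$ and $c$ refer to the initial belief. Put $v=2\max\{\alpha,\beta\}/c$, and choose $\tau_0>0$ with $ze^{v\tau_0}<1-c/2$. By Proposition 4.1, on $[0,\tau_0]$ we have $c_t\ge c/2$ and $|D|\le v$. Hence $B\le\min\{A,B\}+v\le\Lambda+v$. For $\tau\le\tau_0$ it follows that

$$L_n\ge\int_0^\tau E_tz_t\,dt\ge z\,\frac{1-e^{-(1+\Lambda+2v)\tau}}{1+\Lambda+2v}. \tag{4}$$

Taking $\tau=\tau_0$ proves (i).

For (ii), take $\tau=\Lambda^{-1/2}$. The integral in (4) is then at least $(1-o(1))z/\Lambda$. If $E_\tau>\Lambda^{-1/4}$, it is even at least $ze^{-v\tau}\Lambda^{-3/4}$, which eventually exceeds $L^\dagger\le1/\Lambda$.

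Otherwise, use $\sum_nk_n=A/\alpha+B/\beta\ge\nu B-v/\alpha$ to obtain

$$\int_0^\tau E_t\sum_nk_{n,t}\,dt\ge\nu(1-E_\tau)-(\nu+v/\alpha)\tau=\nu-o(1).$$

As $c_t=c+o(1)$ on $[0,\tau]$, the terms $k_nc$ in (1) add at least $(1-o(1))\nu c/N$ to the average loss. *Q.E.D.*

A team of provers alone, or of refuters alone, has $\Lambda=0$. Its members lose at least $\gamma$ whatever their number.

## 5 Symmetric Equilibria

A team of generalists has large balanced capacity, but cannot use it if all members behave alike.

**Proposition 5.1 (Symmetric equilibria).** *In any MPE in which $N$ generalists use the same strategy, $\sum_nk_n\le1/c$ at almost all dates on an equilibrium path with $c>0$. At each $p\in(0,p^m)$, the loss in such equilibria is bounded away from zero uniformly in $N$.*

Proof: Suppose that $Nk>1/c$ on a bounded set $I$ of positive measure, where $k$ is the common value of the $k_n$. Then $N\ge2$. Let one player play safe on $I$. This multiplies $A$ and $B$ by $(N-1)/N$, so (3) applies with $\rho=N/(N-1)$.

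The expression in braces is $(z-V_t)/(N-1)-kc$. It is negative because $(N-1)kc\ge(Nk-1)c>z$. This proves the first claim. It implies $B\le v$ in the proof of Proposition 4.2, so (4) holds with $\Lambda$ replaced by zero. *Q.E.D.*

## 6 Asymmetric Equilibria

### 6.1 Lulls and shifts

Call the $M$ players who are able to refute the *crew*. Fix an integer $m$ with $1\le m<M$, and put $\lambda=\beta m$. Given $y<0$ and a vector of losses $L$, define

$$w_n=z-L_n,\qquad x_n=\frac{(1+\lambda)L_n-z}{c}.$$

We use two modes of play. In each, the stated slopes solve $H_n(y,L_n')=0$.

In a **lull**, nobody proves and every crew member is indifferent about refuting:

$$b_n=\frac{\sum_{j\in\text{crew}}w_j}{(M-1)c}-\frac{w_n}c,\qquad L_n'=L_n-\frac c\beta\qquad(n\in\text{crew}). \tag{5}$$

Provers, if there are any, have $L_n'=L_n-w_n/B$. We write this system as $L'=F_0(y,L)$.

In a **shift**, a set $S$ of $m$ crew members refutes at full intensity, so $B=\lambda$. Let $T$ be the set of players outside $S$ who are able to prove. Its size $Q$ is $P$ for specialists and $N-m$ for generalists, and we assume $Q\ge2$. Members of $T$ prove at intensities $a_n$, and all remaining players play safe, where

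$$D=\frac{\alpha\sum_{j\in T}x_j-\lambda}{Q-1},\qquad a_n=x_n-\frac D\alpha\quad(n\in T),\qquad L_n'=\frac{c\,(x_n-k_n)}D\quad(\text{all }n). \tag{6}$$

These formulas give $D=\lambda-\alpha\sum_Ta_n$, as they must. They also give $L_n'=c/\alpha$ for $n\in T$, so these players are indifferent about proving. We write this system as $L'=F_S(y,L)$.

A point $(y,L)$ with $y<0$ is *regular* if:

- $0<L_n<\min\{z,c/\beta\}$ for all $n$;
- the lull has $0<b_n<1$ for the crew and $L_n'<0$ for all $n$;
- every shift has $D>0$, $0<a_n<1$ for $n\in T$, and $0<x_n<1-D/\beta$ for all $n$.

The regular points form an open set on which $F_0$ and the $F_S$ are smooth.

**Lemma 6.1.** *At regular points, lulls and shifts satisfy condition (a) of Lemma 4.1. Condition (b) holds at any regular boundary between a lull and a shift, in either order.*

Proof: We use the coefficients (2). In a lull, the coefficient on refuting is zero for the crew and the coefficient on proving is positive. In a shift there are three cases.

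- For $n\in S$, we have $L_n'=-c(1-x_n)/D<-c/\beta$, so refuting fully is optimal.
- For $n\in T$, the coefficient on proving is zero, and that on refuting is positive because $L_n<c/\beta$.
- A refuter outside $S$ has $L_n'>0$, so she prefers to play safe.

This proves (a). Now consider a boundary.

For $n\in S$, take $q=L_n-c/\beta$. This is her slope in the lull, so it supports her there. At this slope her prescribed action in the shift still minimizes $H_n$. The minimum is $D(q-L_n')>0$, where $D$ and $L_n'$ are the values in the shift.

For $n\in T$, take $q=c/\alpha$, which supports her in the shift. Against the lull, playing safe minimizes $H_n$ both at $q$ and at her negative lull slope, and the minimum at the latter is zero. Her opponents generate a positive drift, so raising the slope to $q$ raises this minimum.

For a refuter outside $S$, the drift is positive on both sides whatever she does, so (b) is vacuous. *Q.E.D.*

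The members of $S$ must be relieved frequently, and each change of personnel must pass through a lull. Call $L$ *level* if all crew members have the same loss. Let $\bar F$ be the average of $F_S$ over all $m$-element subsets $S$ of the crew.

**Lemma 6.2.** *Let $\underline y<\bar y$ and let $\pi:[\underline y-1,\bar y]\to(0,1)$ be smooth. Suppose that $L^\circ$ solves*

$$L'=\pi(y)\bar F(y,L)+(1-\pi(y))F_0(y,L) \tag{7}$$

*and is regular and level throughout this interval. For every $\delta>0$ there are $\tilde y\in(\underline y-1,\underline y]$ and a finite partition of $[\tilde y,\bar y]$ into alternating lulls and shifts, with a lull at the bottom and a shift at the top, that have the following property. The continuous solution $L$ of the corresponding equations with $L(\bar y)=L^\circ(\bar y)$ is regular, stays within $\delta$ of $L^\circ$, and is level at $\tilde y$.*

Proof: See the Appendix. *Q.E.D.*

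### 6.2 Large teams

We can now state the main result.

**Proposition 6.1 (Specialists).** *Consider any sequence of teams of specialists with $\min\{P,M\}\to\infty$.*

*(i) From some point on, each team has an MPE with finite switching in which every player's loss is $O(\Lambda^{-1/2})$ uniformly in the belief, and $O(1/\Lambda)$ at each fixed belief.*

*(ii) At each fixed $p\in(0,p^m)$, $L^*/L^\dagger\to1$. This remains true if $L^*$ is computed over equilibria with finite switching only.*

**Proposition 6.2 (Generalists).** *Part (i) of Proposition 6.1 also holds for teams of $N\to\infty$ generalists. At each fixed $p\in(0,p^m)$,*

$$\nu\le\liminf NL^*\le\limsup NL^*\le\nu\max\{1,\alpha/\beta\}.$$

*In particular, $NL^*\to\nu$ if $\alpha\le\beta$.*

Both propositions are proved in the Appendix. The following approximate calculation for specialists shows why the construction works.

Suppose that a shift employs a fraction $f$ of the refuters, that each prover works at intensity about $\kappa$, and that the net drift is $\alpha\eta$ with $\eta$ small. A prover's loss has slope $c/\alpha$ in shifts and about $-c/\beta$ in lulls. To keep it small, lulls must be $\beta/\alpha$ times as wide as shifts. The belief crosses a lull at speed about $\beta z/c$, so the time spent in lulls is $\eta c/z$ times that spent in shifts. A refuter's loss is then about $[z+(f+\eta)c]/\lambda$.

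A refuter who refuses to work reverses the drift and holds the belief at the boundary with the preceding lull. The ratio of lull time to shift time rises to $(1-\alpha\eta/\beta)c/z$, and her loss becomes about $[z+(1-\alpha\eta/\beta)c]/\lambda$. For $f<1$ and small $\eta$ this is worse, and the comparison does not depend on the size of the team.

### Welfare results

**Proposition 6.3 (Choice of partners).** *Fix $p\in(0,p^m)$ and a sequence of teams of specialists.*

*(i) If $\min\{P,M\}\to\infty$, there are MPE in which all players' payoffs tend to $U(p)$. Otherwise there are no MPE in which even one player's payoff does so.*

*(ii) If $N\to\infty$, then $\liminf NL^*\ge\nu$. Moreover, $NL^*\to\nu$ if and only if $P/N\to\beta/(\alpha+\beta)$.*

Proof: Part (i) follows from Propositions 4.2(i) and 6.1(i). For (ii), pass to subsequences on which $\Lambda$ is bounded or tends to infinity. In the first case $NL^*\to\infty$ and $\min\{P,M\}/N\to0$. In the second,

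$$NL^*=(1+o(1))\,(zN/\Lambda+\nu c).$$

The ratio $\Lambda/N=\min\{\alpha P/N,\beta(1-P/N)\}$ attains its maximum $1/\nu$ only at $P/N=\beta/(\alpha+\beta)$. Since $z+c=1$, the claim follows. *Q.E.D.*

By Proposition 3.1, the best equilibrium loss of the best large team is asymptotically $1+\beta/\alpha$ times the cooperative benchmark. The extra term is the cost of the provers' work. A cooperative would do without that work, but in equilibrium the refuters cannot be kept busy without it.

## 7 Concluding Remarks

With conclusive news, Markovian incentives limit the speed at which the belief drifts while nothing happens. This limits learning when all experiments move the belief in the same direction. Once experiments can offset each other, a large team can learn almost immediately.

Our positive results concern the best equilibria of large teams in continuous time. We have not shown that they are limits of exact equilibria of discrete-time games, and the constant for generalists remains undetermined when $\alpha>\beta$.

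The most natural next step is inconclusive news. Opposing drifts can still be balanced there, but arrivals carry the belief from one part of the construction to another, so it can no longer be built in a single backward pass.

## Appendix

### Proof of Lemma 6.2

List the $m$-element subsets of the crew as $S_1,\dots,S_J$, and put $f=m/M$. Let $\Pi L$ be the vector of deviations of the crew's losses from their mean. It lies in the subspace $Z\subset\mathbb R^M$ of vectors with zero sum.

At a regular level point, $\Pi F_0=0$. In a shift at such a point, members of $S$ share one negative slope and the other crew members share one positive slope. Hence

$$\Pi F_S=-\omega\,(\mathbf 1_S-f\mathbf 1),$$

where $\omega>0$ depends on the point but not on $S$.

Start from a level point $(y,L)$ near the graph of $L^\circ$. A *round* of size $h$ with weights $t\in\mathbb R^J$ moves to the left as follows. For $j=1,\dots,J$ in turn, solve $L'=F_{S_j}$ over a distance $ht_j$, and then $L'=F_0$ over a distance $h(1-\pi(y))/J$.

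Let $L^+$ be the result. The map $\Psi(h,t)=\Pi L^+/h$ extends smoothly to $h=0$, with

$$\Psi(0,t)=\omega\sum_jt_j(\mathbf 1_{S_j}-f\mathbf 1).$$

This vanishes when every $t_j=\pi(y)/J$. It is onto $Z$ as a function of $t$, because differences of the vectors $\mathbf 1_{S_j}$ include all differences of two unit vectors.

Restrict changes in $t$ to a fixed complement of the kernel of this linear map. The implicit function theorem gives weights $t_j=\pi(y)/J+O(h)$ with $\Pi L^+=0$. This holds uniformly over level starting points in a compact regular neighborhood of the graph of $L^\circ$. For small $h$ the weights are positive.

Such a round ends at a level point. It changes $y$ by $-h+O(h^2)$ and $L$ by $-h[\pi\bar F+(1-\pi)F_0]+O(h^2)$. Successive rounds thus form an Euler scheme for (7) with local error $O(h^2)$.

Start at $(\bar y,L^\circ(\bar y))$ and stop after the first round that ends at or below $\underline y$. By the discrete Gronwall inequality, the solution stays within $O(h)$ of $L^\circ$. For small $h$ it therefore remains in the neighborhood, so every round is well defined and all the claims follow. *Q.E.D.*

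### Proof of Propositions 6.1 and 6.2

Fix $\varepsilon\in(0,1)$. As above, $\lambda=\beta m$ and $f=m/M$. Put $\kappa=\lambda/(\alpha Q)$.

For specialists, choose

$$m=\lfloor(1-\varepsilon)\Lambda/\beta\rfloor,\qquad\eta=\frac{\varepsilon\beta}{2(\alpha+\beta)},$$

so that $f,\kappa\le1-\varepsilon$.

For generalists, choose $m=\lfloor f_0N\rfloor$ with $f_0=(1-\varepsilon)\min\{\alpha,\beta\}/(\alpha+\beta)$. Then $\kappa\to\kappa_0=\beta f_0/(\alpha(1-f_0))<1$, and we can fix $\eta$ with

$$f_0(1-\kappa_0)<\eta<(1-\kappa_0)\frac{\beta}{\alpha+\beta}. \tag{A.1}$$

In both cases $\lambda$ is of exact order $\Lambda$, $Q\to\infty$, $\beta M\ge\lambda$ and $f\le1-\varepsilon$. All statements below concern sufficiently late teams in the sequence, with $\varepsilon$ and $\eta$ fixed.

We construct the equilibrium from high beliefs to low ones, taking strategies to be right-continuous. At level points, $L_C$ denotes the common loss of the crew and $L_P$ that of the players able to prove. For generalists, $L_P=L_C$. Define the target

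$$G(y)=\frac{z+(\kappa+\eta)c}{1+\lambda}.$$

**Step 1: High beliefs.** Define $y_1<0$ by $c(y_1)=\beta\ell_M$, so that $y_1=O(1/\lambda)$. For $y\ge y_1$, the whole crew refutes at full intensity and $L_C=\ell_M$. This is optimal by (2).

Below $y_1$ we use a lull. Solving (5) gives

$$L_C=\frac{c-z(y_1-y)}\beta,\qquad L_C'=-\frac{z(y_1-y)}\beta\le0. \tag{A.2}$$

The crew's common action $(z-L_C)/((M-1)c)$ equals 1 at $y_1$. It lies in $(0,1)$ below $y_1$ as long as $L_C<z$, which holds on the range used in this step.

Specialist provers work fully for $y\ge0$, where $L_P=\ell_M$ and $c\le0$. They play safe for $y<0$. There, subtracting the two equations $H_n=0$ shows that $\Delta=L_C-L_P$ solves

$$\Delta'=(1+1/B)\Delta-\frac c{\beta M},\qquad\Delta(0)=0 .$$

As $0<c\le|y|$, this yields

$$0\le\Delta\le\frac{y^2}{2\beta M},\qquad L_P'=L_C'-\Delta'\le\frac c{\beta M}\le\frac c\alpha. \tag{A.3}$$

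So playing safe is optimal for them, and condition (a) of Lemma 4.1 holds for all players. All loss functions are $C^1$ at $y_1$ and at $0$. Their derivatives there support the players against both one-sided profiles, which gives (b).

Write $y=-u\lambda^{-1/2}$. By (A.2) and (A.3), uniformly for $0\le u\le2\sqrt\beta$,

$$\lambda L_P=f+\frac{u^2}{2\beta}+o(1),\qquad\lambda G=1+o(1).$$

Since $f\le1-\varepsilon$, there is a point $y_2<y_1$ with $L_P(y_2)=G(y_2)$ and with $c(y_2)$ of exact order $\lambda^{-1/2}$. We end the lull there. By (A.3), the crew's common value $x$ of the $x_n$ satisfies $x(y_2)=\kappa+\eta+o(1)$.

**Step 2: The averaged equation.** Put $y_3=-\frac12\ln\lambda$. On $[y_3-1,y_2]$, both $z$ and $c$ are at least a positive constant times $\lambda^{-1/2}$.

Consider level points on this interval with $L_P=G$ and $x\in[0,1]$. The following estimates are uniform over such points. All losses are positive and at most $1/(1+\lambda)=o(\min\{z,c\})$, and $G'=o(c)$. In a lull, the crew has $0<b_n\le1/((M-1)c)=o(1)$, and every player's slope is

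$$L_n'=-\frac c\beta\,(1+o(1)). \tag{A.4}$$

In a shift,

$$D=\frac{\alpha\eta Q}{Q-1},\qquad a_n=\kappa-\frac\eta{Q-1}\in(0,1)\quad(n\in T), \tag{A.5}$$

where positivity follows from $\kappa Q=\lambda/\alpha\to\infty$. Such a point is therefore regular provided that $x$ and $\kappa+\eta$ lie in $(0,1-D/\beta)$.

*Generalists.* Let every component of $L^\circ$ equal $G$, so that $x=\kappa+\eta$. The right inequality in (A.1) gives regularity. Each component of $\bar F$ equals

$$(1-f)\frac c\alpha-f\,\frac{c(1-\kappa-\eta)}D=\frac c{\alpha\eta}\big[\eta-f_0(1-\kappa_0)+o(1)\big].$$

By the left inequality in (A.1) and by (A.4), $G'$ lies strictly between the lull slope and this number. Hence (7) holds for a smooth $\pi$ with values in $(0,1)$.

*Specialists.* Determine $\pi$ as a smooth function of $(y,x)$ by requiring that the provers' slope in (7) equal $G'$. Their slope in a shift is $c/\alpha$, so (A.4) gives $\pi=\alpha/(\alpha+\beta)+o(1)$. The crew's equation in (7) then reads

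$$L_C'=\pi\,\frac{c(x-f)}D+(1-\pi)\Big(L_C-\frac c\beta\Big)=c\left[\frac{x-f-\eta}{(\alpha+\beta)\eta}+o(1)\right].$$

Now $x'=(1+\lambda)L_C'/c-(1-x)z/c$, and $z/c=o(\lambda)$. Therefore

$$x'=(1+\lambda)\left[\frac{x-f-\eta}{(\alpha+\beta)\eta}+o(1)\right]. \tag{A.6}$$

Solve this equation to the left from $y_2$. Outside any fixed neighborhood of $f+\eta$, the solution moves toward $f+\eta$ at a speed of order $\lambda$. It thus stays within $o(1)$ of the interval with endpoints $\kappa+\eta$ and $f+\eta$.

In particular, the solution exists on all of $[y_3-1,y_2]$ and lies in $[\eta/2,\,1-\varepsilon+3\eta/2]$. Since $\varepsilon=2\eta(1+\alpha/\beta)$, (A.5) shows that the resulting $L^\circ$ is regular. Moreover,

$$x(y)=f+\eta+o(1)\qquad\text{at each fixed }y<0. \tag{A.7}$$

**Step 3: Taking turns.** For each team, apply Lemma 6.2 with $\underline y=y_3$, $\bar y=y_2$ and $\delta=\lambda^{-2}$. This defines strategies and losses on $[\tilde y,y_2]$. By Lemma 6.1, conditions (a) and (b) hold there, including at $y_2$, where the top shift meets the lull of Step 1. Specialist provers have equal losses throughout, by symmetry of the equations.

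**Step 4: Low beliefs.** Continue the lowest lull to the left of $\tilde y$. The losses are level, $w_n(\tilde y)>0$ for all $n$, and $z\le\lambda^{-1/2}$.

The crew's $w_C=z-L_C$ solves $w_C'=w_C+c/\beta$. Going left, it therefore reaches zero at a finite point $y_4$. On $(y_4,\tilde y]$ the crew's action $w_C/((M-1)c)$ lies in $(0,1)$, and $B=O(y-y_4)$.

For specialist provers, $w_P=z-L_P$ solves $w_P'=(1+1/B)w_P$. So $w_P$ stays positive, and it tends to zero at $y_4$ because $\int dy/B$ diverges there. Every player has $L_n'<L_n<z<c/\alpha$, so nobody wishes to prove, and (a) holds.

For $y\le y_4$, everybody plays safe and $L_n=z$. Both coefficients in (2) are positive at the slope $q=z$. This gives (a) below $y_4$. It also gives (b) at $y_4$, where the strategies are continuous.

**Step 5: Verification.** The loss functions are bounded and continuous. They are locally Lipschitz, except for those of specialist provers immediately to the right of $y_4$.

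This exception is harmless. Any path available to a prover has $\dot y\le B$, where $B=0$ below $y_4$ and $B=O(y-y_4)$ above it. Such a path never leaves $(-\infty,y_4]$ once there. The argument of Lemma 4.1 applies separately before and after the first time it enters that set, and continuity of $L_P$ joins the two parts.

It remains to exhibit paths that attain the losses $L_n$.

- From $y\le y_4$, the belief stays put and $H_n=z-L_n=0$.
- On $(y_4,0)$, the drift is positive and locally bounded away from zero, so the belief rises and spends no time at any boundary.
- For $y\ge0$, the prescribed drift is constant. If it is nonnegative, the prescribed actions define the path. If it is negative, which requires $\alpha P>\beta M$, the belief comes to rest at $0$ with each prover working at intensity $\beta M/(\alpha P)$. This profile belongs to $\Sigma(0)$.

Whenever one of these paths rests at $0$, we have $H_n=1-(1+\beta M)\ell_M=0$. By Lemma 4.1, the profile is an MPE with losses $L_n$. It has finite switching by construction.

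**Step 6: Payoffs.** On $[\tilde y,y_2]$, regularity gives $x_n<1$ and hence $L_n<1/(1+\lambda)$. The same bound holds above $y_2$, where $L_P\le L_C\le L_C(y_2)$. Below $\tilde y$ we have $L_n\le z\le\lambda^{-1/2}$. As $\tilde y\to-\infty$, this proves part (i) of Proposition 6.1 for both kinds of team.

For generalists, it also gives

$$\limsup NL^*\le\frac1{\beta f_0}=\frac{\nu\max\{1,\alpha/\beta\}}{1-\varepsilon}.$$

Let $\varepsilon\to0$. Proposition 4.2(ii), with $L^\dagger=\nu/N$, supplies the lower bound in Proposition 6.2.

For specialists, fix $y<0$. By (A.7) and the identity $Mf+P\kappa=\nu\lambda$, the average loss is

$$\frac{z+\eta c+\nu\lambda c/N+o(1)}{1+\lambda}=\frac{z+\eta c+o(1)}{(1-\varepsilon)\Lambda}+\frac{\nu c}N .$$

Hence $\limsup L^*/L^\dagger\le(1+\eta c/z)/(1-\varepsilon)$. As $\varepsilon\to0$ we have $\eta\to0$, so this bound tends to 1. Together with Proposition 4.2(ii), this proves Proposition 6.1(ii). *Q.E.D.*

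## References

Aubin, J.-P. and A. Cellina (1984): *Differential Inclusions.* Berlin: Springer-Verlag.

Bolton, P. and C. Harris (1999): "Strategic Experimentation," *Econometrica*, **67**, 349–374.

Che, Y.-K. and K. Mierendorff (2019): "Optimal Dynamic Allocation of Attention," *American Economic Review*, **109**, 2993–3029.

Das, K., N. Klein and K. Schmid (2020): "Strategic Experimentation with Asymmetric Players," *Economic Theory*, **69**, 1147–1175.

Hájek, O. (1979): "Discontinuous Differential Equations, I," *Journal of Differential Equations*, **32**, 149–170.

Hörner, J., N. Klein and S. Rady (2022): "Overcoming Free-Riding in Bandit Games," *Review of Economic Studies*, **89**, 1948–1992.

Keller, G. and S. Rady (2015): "Breakdowns," *Theoretical Economics*, **10**, 175–202.

Keller, G. and S. Rady (2020): "Undiscounted Bandit Games," *Games and Economic Behavior*, **124**, 43–61.

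Keller, G., S. Rady and M. Cripps (2005): "Strategic Experimentation with Exponential Bandits," *Econometrica*, **73**, 39–68. References in the text are to the version of April 2004.

Klein, N. (2013): "Strategic Learning in Teams," *Games and Economic Behavior*, **82**, 636–657.

Klein, N. and S. Rady (2011): "Negatively Correlated Bandits," *Review of Economic Studies*, **78**, 693–732.
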